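\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Rpp}{\R_{>0}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\lse}{\mathrm{LSE}}
\newcommand{\lset}{\lse_T}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mN}{\mathcal{N}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Exact log-sum-exp and geometric programming models for log-log-convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

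\begin{document}
\maketitle

\begin{abstract}
Log-sum-exp networks and generalized posynomials approximate convex and log-log-convex functions to any accuracy. We study when the error can be made zero by minimizing over finitely many auxiliary variables. We show that, outside a proper analytic subset of its domain, an algebraic function is locally the optimal value of a geometric program (GP) if and only if, in logarithmic coordinates, the real analytic continuation of its graph never passes below the nearby tangent hyperplanes. The condition is necessary for every analytic function, even when the GP has arbitrary real exponents. We also prove that every algebraic function that is positive and analytic on the whole orthant, with positive definite log-log Hessian, has an exact GP model on each compact set.

For rational functions whose curvature does not degenerate at infinity, no constraints are needed: a single log-sum-exp network, minimized over one additional input, reproduces the function everywhere. This applies to almost every log-log-convex polynomial of any given degree, and the additional input cannot be removed.

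In contrast, the analogue of the Helton--Nie conjecture for geometric programming fails in the plane. The polynomial $z^2-z+1$ is log-log-convex for $2-\sqrt3<z<2+\sqrt3$, but it is locally GP-representable only for $1/2<z<2$.
\end{abstract}

\section{Introduction}
\subsection{Motivation and context}
A design problem can be passed to a geometric programming solver only after each of its relations has been written in terms of posynomials. Log-log convexity is necessary for this, and it is sufficient when an approximation error is tolerated \cite{BKVH,HKA}. Calafiore, Gaubert and Possieri \cite{CGP} proved that one hidden layer is enough for the purpose: the class $\lset$ of log-sum-exp networks, with $T$ small, approximates every continuous convex function on a compact convex set, and the associated generalized posynomials do the same for log-log-convex functions. They also observed that exact agreement may be impossible, even on four data points.

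A model intended for optimization may, however, contain auxiliary variables, since the solver minimizes over them together with the design variables. Exact models of this kind are known for some functions that are not posynomials, such as the Perron root of a positive matrix $X$ and the entries of $(I-X)^{-1}$. Disciplined geometric programming \cite{ADB} combines such examples by composition rules. This leaves a basic question: \emph{which log-log-convex functions can a finite geometric program express exactly?} With rational exponents, a model is necessarily semialgebraic. One might expect this and log-log convexity to be the only restrictions, at least for smooth functions of positive curvature.

The corresponding expectation is correct for other families of convex programs. Helton and Nie \cite{HN} obtained semidefinite representations under curvature assumptions, and conjectured that all convex semialgebraic sets have one. Scheiderer disproved the general conjecture \cite{Sch18}, but showed that second-order cones suffice for all closed convex semialgebraic sets in the plane \cite{Sch21}, and for compact ones with Nash-smooth, positively curved boundary in any dimension \cite{Sch25}. A tropical version of the conjecture is true \cite{AGS}. These results do not produce posynomial constraints. Neither do the relative entropy relaxations of \cite{CS}, which bound the optimal values of signomial programs by means of a larger class of convex programs.

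The closest exact results that we know concern models without auxiliary variables. De Angelis \cite{DeA}, in one variable, and Tan and To \cite{TT}, in several, characterized the polynomials $\psi$ whose large powers have all coefficients positive. For these polynomials, $\log\psi(e^x)$ belongs to $\lse_{1/N}$ for large $N$. Their criterion requires $|\psi(z)|\le\psi(|z_1|,\dots,|z_n|)$ at all \emph{complex} points, which is much stronger than log-log convexity. We are not aware of an earlier characterization that allows auxiliary variables.

\subsection{Contributions}
Our first result is an obstruction. If a geometric program represents an analytic function near a point, then every analytic arc that starts along the graph at that point stays above the tangent hyperplane, however far it is continued (Theorem~\ref{thm:nec}). Thus the existence of a model on a small box depends on the behavior of the function far from that box. The proof is topological and applies to arbitrary real exponents.

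Our main result is that, for algebraic functions, this is the only obstruction outside a proper analytic subset of the domain (Theorem~\ref{thm:char}). At those points, irrational exponents bring no additional expressive power. For functions that are convex on all of $\R^n$ the obstruction is absent, and we obtain an exact counterpart of the universal approximation theorem of \cite{CGP}: an analytic function on $\R^n$ with positive definite Hessian has a model with rational exponents on every compact set if and only if it is algebraic in the exponential coordinates (Theorem~\ref{thm:compact} and Corollary~\ref{cor:univ}).

Finally, we return to the architecture of \cite{CGP}. A rational function that is positive and log-log-convex, uniformly up to infinity, is represented on the entire orthant by one $\lset$ network with one additional input (Theorem~\ref{thm:net}). This covers the interior of the cone of log-log-convex polynomials of any degree (Corollary~\ref{cor:poly}). One auxiliary variable therefore removes the condition at complex points that appears in \cite{DeA,TT}.

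\subsection{Organization of the paper}
Section~\ref{sec:not} gives the definitions and lists the classical results on which we rely. Section~\ref{sec:gp} characterizes representability by geometric programs, and Section~\ref{sec:net} treats single networks. Two examples are worked out in Section~\ref{sec:ex}. Section~\ref{sec:concl} states what remains open.

\section{Notation and technical preliminaries}\label{sec:not}
Exponentials, logarithms, products and powers of vectors are taken entrywise, except that $z^\alpha\doteq\prod_jz_j^{\alpha_j}$ when $\alpha$ is a vector. We write $\one=(1,\dots,1)$, and $|\cdot|$ for the Euclidean norm. Analytic means real analytic, and polynomials have real coefficients. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Log-sum-exp functions and GP sets}
As in \cite{CGP}, $\lset$ consists of the functions
\[
f_T(x)=T\log\sum_{k=1}^K\exp\big((\inner{\alpha^{(k)}}{x}+\beta_k)/T\big),
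\]
and $\lse\doteq\lse_1$. We call the vectors $\alpha^{(k)}$ the \emph{slopes}. A \emph{posynomial} is a finite sum $P(z)=\sum_kc_kz^{\alpha^{(k)}}$ with $c_k>0$, and its \emph{support} is the set of its exponents. Under $z=e^x$, the constraint $P(z)\le1$ becomes $h(x)\le0$ with $h\in\lse$.

\begin{definition}[GP representation]
A \emph{GP set} is a set of the form
\begin{equation}\label{eq:gpset}
S=\{v:\ \exists\,y\in\R^m,\ h_i(v,y)\le0,\ i=1,\dots,r\},\qquad h_i\in\lse .
\end{equation}
It is \emph{rational} if the slopes can be taken rational. A function $f$ is \emph{(rationally) GP-representable} on $\mK\subset\R^n$ if there is a (rational) GP set $S\subset\R^{n+1}$ such that
\begin{equation}\label{eq:rep}
f(x)=\min\{t:(x,t)\in S\}\quad\text{for all }x\in\mK .
\end{equation}
We denote by $\mR(f)$ the open set of points near which $f$ is GP-representable.
\end{definition}

Equivalently, $\psi(z)\doteq\exp f(\log z)$ is the optimal value of a geometric program with parameter $z$. GP sets are convex, and the class is closed under finite intersections and coordinate projections. Affine equalities and inequalities are allowed in \eqref{eq:gpset}, since affine functions belong to $\lse$.

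\begin{rem}
Replacing the minimum in \eqref{eq:rep} by an infimum does not enlarge $\mR(f)$, because the closure of a nonempty GP set $S$ is a GP set. Indeed, call a direction in the $y$-space \emph{receding} if no exponential term of any $h_i$ increases along it, and delete all the terms that decrease along some receding direction. A sum of such directions sends all the deleted terms to zero and leaves the others constant. In the reduced system every receding direction leaves all terms constant, so the reduced GP set $S'\supset S$ is closed. Take the open segment between a feasible point of the original system and one of the reduced system. Its points satisfy strictly each reduced constraint that lost a term, so they project into $S$. Hence $S'$ is the closure of $S$.
\end{rem}

\subsection{Log-algebraic functions and supporting points}
From now on, $f$ is analytic on a connected open set $U\subset\R^n$. For $a\in U$ let
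\[
\ell_a(x,t)\doteq t-f(a)-\inner{\nabla f(a)}{x-a}.
\]

\begin{definition}[Supporting point]
An analytic map $\gamma$ from an open interval containing $0$ to $\R^{n+1}$ \emph{continues the graph at $a$} if $\gamma(0)=(a,f(a))$ and $\gamma(\tau)$ lies on the graph of $f$ for all $\tau$ near $0$. The point $a$ is \emph{supporting} if $\ell_a\ge0$ on the whole image of every such $\gamma$. We denote by $\mS(f)$ the interior of the set of supporting points.
\end{definition}

The property depends only on the germ of $f$ at $a$. By considering arcs over line segments, we see that $f$ is convex near each point of $\mS(f)$. If $U=\R^n$, the identity theorem keeps $\gamma$ on the graph, so $a$ is supporting exactly when the tangent affine function at $a$ is a global minorant of $f$. In general, $\gamma$ may reach other sheets of the continuation of $f$.

\begin{definition}[Log-algebraic function]
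The function $f$ is \emph{log-algebraic} if $Q(e^x,e^{f(x)})\equiv0$ for some nonzero polynomial $Q(z,w)$. A point $a\in U$ is \emph{regular} if $\nabla^2f$ has constant rank near $a$ and $Q$ can be chosen with $\partial_wQ(e^a,e^{f(a)})\ne0$.
\end{definition}

The non-regular points lie in a proper analytic subset of $U$, as one sees by choosing $Q$ of least degree in $w$. If $f$ is rationally GP-representable on an open set, then $\psi$ is semialgebraic on a small box by the Tarski--Seidenberg theorem, and therefore $f$ is log-algebraic.

\subsection{Tools from real and complex geometry}
We use the following known results. A \emph{Nash} function is an analytic semialgebraic function. On open semialgebraic sets, these are the analytic algebraic functions \cite[\S8.1]{BCR}.

\begin{itemize}
\item[(T1)] A compact semianalytic set can be triangulated compatibly with finitely many semianalytic subsets, and a coordinate function on it is a locally trivial fibration outside finitely many values \cite[Ch.~8--9]{vdD}. At each point $v$ of a real analytic set $Z$, the local Euler characteristic $\chi(Z,Z\setminus\{v\})$ is odd (Sullivan \cite{Sul}).

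\item[(T2)] A variety over $\R$ is the image of a smooth variety under a projective morphism that is an isomorphism over the smooth locus (Hironaka \cite{Hir}). Real projective space is biregularly isomorphic to a compact real algebraic set \cite[\S3.4]{BCR}.

\item[(T3)] Let $\psi$ be a Nash function on a connected Nash submanifold $\Omega$ of a Euclidean space. There are a nonsingular real algebraic set $V$, a coordinate projection $\Pi$, and a connected component $M$ of $V\cap\Pi^{-1}(\Omega)$, open in $V$, such that $\Pi:M\to\Omega$ is a Nash diffeomorphism and $\psi\circ\Pi$ is polynomial on $M$ (Artin--Mazur \cite[\S8.4]{BCR}).

\item[(T4)] Given two disjoint closed semialgebraic subsets of a Euclidean space, there is a function, positive on the first and negative on the second, that is built from polynomials by finitely many sums, products, and square roots of everywhere positive functions (Mostowski \cite[\S2.7]{BCR}).

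\item[(T5)] Let $Y$ be the common zero set in $\Rpp^d$ of some Laurent polynomials. If a Laurent polynomial $\Delta$ is positive on $Y$, then $\sigma_1\Delta=1+\sigma_2$ on $Y$, where $\sigma_1,\sigma_2$ are sums of squares of Laurent polynomials in $\sqrt z$. This is the Krivine--Stengle theorem \cite[\S4.4]{BCR}, applied after adjoining the coordinates $1/z_j$.

\item[(T6)] If $\varphi:Y\to\R$ is semialgebraic and locally bounded, and $\varrho:Y\to[1,\infty)$ is semialgebraic, continuous and proper, then $\varphi\le C\varrho^k$ for some integer $k$. This follows from the polynomial growth of semialgebraic functions of one variable \cite[\S2.6]{BCR}.

\item[(T7)] If a form is positive on the closed standard simplex, then its product with any sufficiently large power of the sum of the variables has all coefficients positive (P\'olya \cite[\S2.24]{HLP}).

\item[(T8)] Let $L$ be a positively curved Hermitian line bundle on a compact complex manifold of dimension $n$. Let $(S_i)$ be an $L^2$-orthonormal basis of the holomorphic sections of $L^{\otimes j}$, for the volume form of the curvature. Then $\sum_i\|S_i\|^2=c\,j^n(1+O(1/j))$ uniformly on the manifold (Tian, Catlin, Zelditch \cite{Tian,Cat,Zel}).
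\end{itemize}

\section{Exact representation via geometric programs}\label{sec:gp}
We show in Section~\ref{sub:nec} that $\mR(f)\subset\mS(f)$, and in Section~\ref{sub:suf} that the converse holds at the regular points of a log-algebraic function. In Section~\ref{sub:glue} we assemble the local models.

\subsection{A necessary condition}\label{sub:nec}

\begin{lem}\label{lem:parity}
Let $I$ be an open interval and let $Z\subset I\times\R^m$ be a closed analytic subset whose projection to $I$ is proper. Then the Euler characteristic of the fiber $Z_\tau$ has the same parity for all $\tau$ outside a countable set.
\end{lem}

\begin{proof}
This is a standard consequence of Sullivan's theorem. By (T1), the projection is locally trivial outside a countable set. Let $\tau_1<\tau_2$ lie outside that set, and triangulate $W\doteq Z\cap([\tau_1,\tau_2]\times\R^m)$ so that $W'\doteq Z_{\tau_1}\cup Z_{\tau_2}$ is a subcomplex. If $v$ is in the relative interior of a simplex, then $\chi(W,W\setminus\{v\})$ has the parity of the number of simplices containing that simplex. This number is odd for $v\notin W'$, by (T1). It is even for $v\in W'$, since there $W$ is locally a product with a half-open interval and its local homology vanishes.

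Count the pairs formed by a simplex and one of its nonempty faces, itself included. Grouped by the face, the count has the parity of the number of simplices outside $W'$. Grouped by the simplex, it has the parity of the total number of simplices, because each simplex has an odd number of nonempty faces. Thus $W'$ has an even number of simplices, and $\chi(Z_{\tau_1})+\chi(Z_{\tau_2})$ is even.
\end{proof}

\begin{thm}[Continuation obstruction]\label{thm:nec}
For every analytic function $f$, one has $\mR(f)\subset\mS(f)$.
\end{thm}

\begin{proof}
Let $S$, as in \eqref{eq:gpset}, represent $f$ near $a$. Since $S$ is convex, $\ell_b\ge0$ on $S$ for all $b$ near $a$. Let $\gamma:I\to\R^{n+1}$ continue the graph at $a$. For $J\subset\{1,\dots,r\}$, let $E_J\subset\R^m$ be the span of the $y$-components of the slopes of the functions $h_i$, $i\in J$, and set
\[
Z^J\doteq\{(\tau,y)\in I\times E_J:\ h_i(\gamma(\tau),y)=0\text{ for all }i\in J\}.
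\]
Apply Lemma~\ref{lem:parity} to each $Z^J$ whose projection is proper. Choose $\tau_0$ near $0$ outside all the resulting countable sets, and write $\gamma(\tau_0)=(b,f(b))$.

The convex set $F\doteq\{y:h_i(\gamma(\tau_0),y)\le0\text{ for all }i\}$ is nonempty. Let $J$ index the constraints that hold with equality throughout $F$. By averaging, there is $y_0\in F$ at which all the other constraints are strict. Near $(\gamma(\tau_0),y_0)$, the convex set
\[
C_J\doteq\{(v,y):h_i(v,y)\le0\text{ for all }i\in J\}
\]
coincides with the full feasible set. The function $\ell_b(v)$ therefore has a local minimum on $C_J$ at this point, and so
\begin{equation}\label{eq:relaxed}
\ell_b(v)\ge0\quad\text{for all }(v,y)\in C_J .
\end{equation}

Suppose that $(\gamma(\tau_0),y)\in C_J$. An initial part of the segment from $y_0$ to $y$ lies in $F$, so $e^{h_i}$ is constant on that part for $i\in J$. A positive sum of exponentials is constant on a segment only if each term is constant, as its second derivative shows. Hence $y-y_0\perp E_J$. It follows that $\{y\in E_J:(\gamma(\tau_0),y)\in C_J\}$ is a single point, and so is the fiber $Z^J_{\tau_0}$.

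In particular, every nonzero $y\in E_J$ satisfies $\inner{\alpha}{(0,y)}>0$ for some slope $\alpha$ of some $h_i$, $i\in J$; otherwise that single point could be moved in the direction $y$. By compactness of the unit sphere, $|y|\le C(1+|v|)$ whenever $y\in E_J$ and $(v,y)\in C_J$. Thus the projection of $Z^J$ is proper. Since $\chi(Z^J_{\tau_0})=1$, Lemma~\ref{lem:parity} shows that $Z^J_\tau$ is nonempty for a dense set of $\tau\in I$. By \eqref{eq:relaxed} and continuity, $\ell_b\ge0$ on $\gamma(I)$. Letting $\tau_0\to0$ shows that $a$ is supporting. The claim follows because $\mR(f)$ is open.
\end{proof}

\subsection{Representation of log-algebraic functions}\label{sub:suf}
Translations of $x$ and $t$ preserve all the notions above, so we work at the origin. In Lemmas~\ref{lem:model} and~\ref{lem:sos} and in Proposition~\ref{prop:local} we assume that $f$ is log-algebraic, that $f(0)=0$ and $\nabla^2f(0)\succ0$, and that one of the following holds:
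\begin{itemize}
\item[(i)] $0$ is regular and belongs to $\mS(f)$;
\item[(ii)] $U=\R^n$ and $f$ is convex.
\end{itemize}
Put $p\doteq\nabla f(0)$ and $\mu(u)\doteq\min(|u|,|u|^2)$. For $z\in\Rpp^d$, with $d>n$, we write $u=\log z$ and denote the first $n+1$ coordinates of $u$ by $(x,t)$.

We first describe the continuation of the graph by equations in positive variables.

\begin{lem}\label{lem:model}
There are Laurent polynomials $R_1,\dots,R_r$ whose common zero set $Y\subset\Rpp^d$ contains $\one$ and has the following properties.
\begin{itemize}
\item[(a)] The gradients $\nabla R_i(\one)$ span a space of dimension $d-n$. Near $\one$, the set $Y$ is an $n$-dimensional manifold, which $(x,t)$ maps diffeomorphically onto a neighborhood of the origin in the graph of $f$.
\item[(b)] There is $c>0$ such that $\ell_0(x,t)\ge c\,\mu(u)$ on $Y$.
\end{itemize}
\end{lem}

\begin{proof}
We begin by finding a nonsingular real algebraic set $V$ of dimension $n$, a connected component $M$ of $V$, and a polynomial map $\pi:M\to\Rpp^{n+1}$ such that:
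\begin{itemize}
\item $\log\pi$ is proper;
\item exactly one point $o\in M$ is sent to $\one$, and near $o$ the map $\log\pi$ is a diffeomorphism onto an open part of the graph;
\item $\ell_b\ge0$ on $\log\pi(M)$ for all $b$ near $0$.
\end{itemize}

In case (ii), apply (T3) to $\psi$ on the closed manifold $\Omega=\{(z,1/z):z\in\Rpp^n\}$. The set $M$ is then both open and closed in $V$, and $\pi=(z,\psi)$ has the three properties.

In case (i), replace $Q$ by its irreducible factor that vanishes on the graph; we still have $\partial_wQ(\one)\ne0$. Apply (T2) to the hypersurface $Q=0$ in the torus where all coordinates are nonzero. The real locus of the resolution can be realized as a nonsingular algebraic set $V$, with a proper polynomial map $\pi$ to $(\R\setminus\{0\})^{n+1}$. This map is an isomorphism onto the hypersurface over a neighborhood of $\one$. Let $M$ be the component containing the preimage $o$ of $\one$. The coordinates of $\pi$ do not vanish, so they are positive on $M$, and the first two properties hold. Any two points of $M$ lie on an analytic arc in $M$: approximate a path by a polynomial path with the same endpoints and apply the analytic nearest-point retraction. If such an arc starts over $(b,f(b))$, with $b$ near $0$, its image under $\log\pi$ continues the graph at $b$. Since $0\in\mS(f)$, the third property follows.

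By (T4), choose a function $h$ that is positive on $M$ and negative on $V\setminus M$. We take the following positive coordinates: the $n+1$ components of $\pi$; for each ambient coordinate $v_j$ of $V$, the positive solution $\zeta_j$ of $\zeta_j-1/\zeta_j=v_j$; each square root used to build $h$; and $h$ itself. Let the $R_i$ be generators of the ideal of $V$, written in the variables $\zeta_j$, together with the equations defining the other coordinates. Since $h$ is required to be positive, their zero set $Y$ in the orthant is a copy of $M$. Rescale the coordinates so that $o$ becomes $\one$. The change from $v$ to $\zeta$ is a diffeomorphism, and each further coordinate is determined from the preceding ones by an equation with nonzero derivative in that coordinate. This proves (a).

Let $\hat f(x)\doteq\max_{|b|\le\varepsilon}(f(b)+\inner{\nabla f(b)}{x-b})$, with $\varepsilon$ small. This function is convex, equals $f$ near $0$, and satisfies $t\ge\hat f(x)$ on $Y$. Since $\nabla^2f(0)\succ0$,
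\[
\ell_0(x,t)\ge\hat f(x)-\inner px\ge c\,\mu(x)\quad\text{on }Y .
\]
Hence $\ell_0$ vanishes on $Y$ only at $\one$, and $|x|+|t|\le C(1+\ell_0)$. Applying (T6) to $\varphi=\sum_{j\le d}(z_j+1/z_j)$ and $\varrho=\sum_{j\le n+1}(z_j+1/z_j)$ gives $|u|\le C(1+|x|+|t|)$. This proves (b) for large $|u|$. Near $\one$, it follows from $|u|\le C|x|$, which holds by (a). On the rest of $Y$ it follows by compactness.
\end{proof}

The next lemma is a sum of squares representation at a nondegenerate zero, of the kind studied by Marshall \cite{Mar}. We give a direct proof suited to the noncompact set $Y$.

\begin{lem}\label{lem:sos}
Let $G$ be a Laurent polynomial such that $G(\one)=0$, $G>0$ on $Y\setminus\{\one\}$, and $G\ge c|z-\one|^2$ on $Y$ near $\one$. Then there are rational functions $g_1,\dots,g_m$, whose denominators do not vanish at $\one$, such that $G(z)=\sum_ig_i(\sqrt z)^2$ on $Y$ near $\one$.
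\end{lem}

\begin{proof}
Put $v=z-\one$. By Lemma~\ref{lem:model}(a) and the Lagrange rule, some function $G-\sum_i\lambda_iR_i$, with constant $\lambda_i$, vanishes at $\one$ together with its gradient. We may therefore write
\[
G-\sum_i\lambda_iR_i=v^\top A_0(z)v,\qquad R_i=b_i(z)^\top v,
\]
where the symmetric matrix $A_0$ and the vectors $b_i$ have Laurent polynomial entries. Consider the positive semidefinite matrix
\[
E(z)\doteq\sum_ib_ib_i^\top+|v|^2I-vv^\top .
\]
For $z\in Y\setminus\{\one\}$ its kernel is $\R v$, and for $z=\one$ its kernel is the tangent space of $Y$. In both cases, the assumptions on $G$ say that $A_0(z)$ is positive definite on that kernel. Thus $A_0(z)+\lambda E(z)\succ0$ for all large $\lambda$ (Finsler's lemma).

The infimum of the admissible $\lambda\ge0$ is a semialgebraic function on $Y$. It is locally bounded, because positive definiteness is an open condition. By (T6), there are $C$ and $k$ such that
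\[
A\doteq A_0+C\Big(\sum_j(z_j+1/z_j)\Big)^kE
\]
is positive definite at every point of $Y$. Moreover $G=v^\top Av$ on $Y$.

Let $\Delta_i$ be the leading principal minors of $A$, with $\Delta_0=1$. Completing squares gives $v^\top Av=\sum_i\Delta_i\Delta_{i-1}q_i^2$, where the $q_i$ are rational functions whose denominators do not vanish at $\one$. By (T5), each $\Delta_i\Delta_{i-1}$ equals on $Y$ an expression $\sigma_1(1+\sigma_2)/\sigma_1^2$ with $\sigma_1(\one)\ne0$. This is a sum of squares of the required type.
\end{proof}

To pass from squares to posynomials we use
\begin{equation}\label{eq:W}
W(y,s)\doteq\frac1{2y}\left(\frac{1+y^2}2+\frac{s^2}3+\frac{5+3y+3y^2+5y^3}{24\,s}\right).
\end{equation}
Since $5+3y+3y^2+5y^3=(1+y)(5-2y+5y^2)$, we have
\begin{equation}\label{eq:Wprop}
W\Big(y,\frac{1+y}2\Big)=\cosh(\log y),\qquad \nabla W(1,1)=0 .
\end{equation}
For the second identity, one checks that $\partial_sW(1,1)=0$ and then differentiates the first. The support of $W$ contains two points that differ by $(1,0)$ and two points that differ by $(0,1)$. The usual expression $(y+1/y)/2$ has no adjacent exponents, and this is the reason for introducing $s$.

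\begin{prop}\label{prop:local}
There is a rational GP set $S$ such that, for every $b$ near $0$, one has $(b,f(b))\in S$ and $\ell_b\ge0$ on $S$.
\end{prop}

\begin{proof}
\emph{Step 1: a sum of squares.} The vector $p$ may be irrational, so we replace the monomial $e^{k\inner px}$ by a posynomial with integer exponents. For a positive integer $k$, let $\eta_j=kp_j-\lfloor kp_j\rfloor$ and
\[
P(z)\doteq\prod_{j=1}^nz_j^{\lfloor kp_j\rfloor}(1-\eta_j+\eta_jz_j).
\]
The function $\log(1-\eta_j+\eta_je^{x_j})-\eta_jx_j$ vanishes to second order at $0$, and its first two derivatives are bounded by $1$ in absolute value. Hence $\log P-k\inner px$ vanishes to second order at $x=0$ and is at most $n\mu(u)$. By Lemma~\ref{lem:model}(b), we can fix $k$ so that $z_{n+1}^k/P\ge e^{2\mu(u)}$ on $Y$. Since $\cosh^2(u_j/2)\le e^{\mu(u)}$, we obtain on $Y$
\[
G\doteq\frac{z_{n+1}^k}{P}-1-\frac1{2d}\sum_{j=1}^d\sinh^2(u_j/2)\ \ge\ e^{2\mu(u)}-e^{\mu(u)}\ \ge\ \mu(u).
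\]
Also $G(\one)=0$, and $P^2G$ is a Laurent polynomial in $z$. Lemma~\ref{lem:sos}, applied to $P^2G$, gives $G=\sum_{i=1}^mg_i(y_1,\dots,y_d)^2$ on $Y$ near $\one$, where $y_j=\sqrt{z_j}$ and the $g_i$ are rational with denominators not vanishing at $\one$. Necessarily $g_i(\one)=0$.

\emph{Step 2: a posynomial identity.} Introduce $N=2(d+m)$ positive variables $\xi=(y_i,s_i)_{i\le d+m}$. Let $X$ be the set of points near $\xi=\one$ that satisfy
\[
(y_1^2,\dots,y_d^2)\in Y,\qquad
\frac{y_{d+i}-1/y_{d+i}}2=\sqrt{2m}\,g_i\quad(i\le m),\qquad
s_i=\frac{1+y_i}2\quad(i\le d+m).
\]
It is an $n$-dimensional manifold parametrized by $x$. After clearing denominators, Lemma~\ref{lem:model}(a) provides Laurent polynomials $\rho_1,\dots,\rho_{N-n}$ that vanish on $X$ and have independent gradients at $\one$.

Put $\omega_i=1/(2d)$ for $i\le d$ and $\omega_i=1/(2m)$ for $i>d$, so that $\sum_i\omega_i=1$. By Step 1, on $X$ we have $z_{n+1}^k/P=\sum_i\omega_i\cosh^2(\log y_i)$. By \eqref{eq:Wprop}, the posynomial
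\[
B(\xi)\doteq P(y_1^2,\dots,y_n^2)\,y_{n+1}^{-2k}\sum_{i=1}^{d+m}\omega_iW(y_i,s_i)^2
\]
is therefore equal to $1$ on $X$.

From now on, gradients are taken in the coordinates $v=\log\xi$. We regard $(x,t)=2(\log y_1,\dots,\log y_{n+1})$ as a linear function of $v$, and denote by $c(b)\in\R^N$ the gradient of $-\ell_b(x,t)$. By \eqref{eq:Wprop} and the choice of $P$, the gradient of $B$ at $v=0$ is $k\,c(0)$.

\emph{Step 3: absorbing the equations.} As in \cite[Lemma~1]{CGP}, we raise $B$ to a power. For each of the $N$ coordinate vectors, the support of $B$ contains two points that differ by that vector. Consequently, if $L=Nq$, the support of $B^L$ contains an integer translate of $\{0,\dots,q\}^N$. For large $q$ there is thus a monomial $\xi^\beta$ such that every monomial of every $\xi^\beta\rho_i$ occurs in $B^L$. For small $\delta>0$, the functions
\[
B_i^\pm\doteq B^L\pm\delta\,\xi^\beta\rho_i,\qquad i=1,\dots,N-n,
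\]
are then posynomials with integer exponents, and they equal $1$ on $X$. Let $S$ be the image under $(x,t)$ of the set defined by all the inequalities $B_i^\pm\le1$. This is a rational GP set that contains the graph of $f$ near the origin.

\emph{Step 4: optimality.} For $b$ near $0$, let $v(b)\in\log X$ be the point over $b$, and let $\mN_b$ be the normal space of $\log X$ there. Let $\Gamma(b)$ be the matrix whose columns are the gradients of the $B_i^\pm$ at $v(b)$. These columns belong to $\mN_b$. So does $c(b)$, because $\ell_b(x,f(x))$ is stationary at $x=b$.

At $b=0$ the columns are $Lk\,c(0)\pm\delta\nabla\rho_i$. They span $\mN_0$, and $c(0)=\Gamma(0)\lambda_0$ for a vector $\lambda_0$ with equal positive entries. Hence $\Gamma(b)$ has range $\mN_b$, and constant rank, for $b$ near $0$. Its pseudoinverse $\Gamma(b)^\dagger$ is then continuous, and
\[
\lambda(b)\doteq\lambda_0+\Gamma(b)^\dagger\big(c(b)-\Gamma(b)\lambda_0\big)
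\]
is a positive solution of $\Gamma(b)\lambda=c(b)$ for $b$ near $0$.

Each $B_i^\pm$ is convex in $v$ and equals $1$ at $v(b)$. Every feasible $v$ therefore satisfies $\Gamma(b)^\top(v-v(b))\le0$ entrywise. Multiplying by $\lambda(b)$ gives $\inner{c(b)}{v-v(b)}\le0$, that is, $\ell_b(x,t)\ge0$.
\end{proof}

\begin{thm}[Characterization of GP representability]\label{thm:char}
Let $f$ be log-algebraic and let $a$ be a regular point. Then the following three conditions are equivalent:
\begin{itemize}
\item[(a)] $f$ is rationally GP-representable near $a$;
\item[(b)] $f$ is GP-representable near $a$, with arbitrary real slopes;
\item[(c)] every point near $a$ is supporting.
\end{itemize}
\end{thm}

\begin{proof}
The implication (a)$\implies$(b) is immediate, and (b)$\implies$(c) is Theorem~\ref{thm:nec}.

(c)$\implies$(a): Assume that $a=0$ and $f(0)=0$. If $\nabla^2f(0)\succ0$, the set $S$ of Proposition~\ref{prop:local} represents $f$ near $0$.

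In general, take a small box around $0$ on which $f$ is convex and its Hessian has constant rank $r$. The fibers of $\nabla f$ in this box are convex sets, and they are manifolds of dimension $n-r$. The fiber through $x$ is thus open in $x+E(x)$, where $E(x)=\ker\nabla^2f(x)$. Its image under the exponential is semialgebraic, because $\nabla f$ is a Nash function of $z=e^x$. At most $n-r$ of the functions $e^{x_j}$ are therefore algebraically independent on it. Exponentials of linear forms that are linearly independent over $\Q$ are algebraically independent. It follows that the coordinates satisfy $r$ independent rational linear relations on $E(x)$, so that $E(x)$ is a rational subspace. There are countably many of these and $E(x)$ is continuous, so it is constant.

After a change of variables in $\mathrm{GL}_n(\Z)$, which preserves regularity and conditions (a) and (c), we have
\[
f(x',x'')=g(x')+\inner{q}{x''},\qquad x'\in\R^r,\quad\nabla^2g\succ0 .
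\]
The vector $q$ is rational, since a power function is algebraic only if its exponent is rational. If $r=0$ we are done. Otherwise, setting $x''=0$ shows that $g$ is log-algebraic and that $0$ is a regular point of $\mS(g)$. By the case already proved, $g$, and hence $f$, is rationally GP-representable near the origin.
\end{proof}

\subsection{Representation on compact sets}\label{sub:glue}
Semidefinite models are usually patched by taking convex hulls of unions \cite{HN}. That construction uses perspectives of the constraints, which are not available in a geometric program. We patch in the space of slopes instead.

\begin{thm}\label{thm:compact}
Let $f$ be convex and log-algebraic on a convex open set $U$, and let $\mK\subset U$ be a compact set on which $\nabla^2f\succ0$. Suppose that $U=\R^n$, or that $\mK$ consists of regular points of $\mS(f)$. Then $f$ is rationally GP-representable on $\mK$.
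\end{thm}

\begin{proof}
Fix $a\in\mK$. Proposition~\ref{prop:local} gives a rational GP set $S$ and an open ball $\Omega$ around $a$ such that $(b,f(b))\in S$ and $\ell_b\ge0$ on $S$ for all $b\in\Omega$. We may assume that $\nabla f$ is a diffeomorphism on $\Omega$, with inverse $q\mapsto b(q)$. Choose a closed box $D\subset\nabla f(\Omega)$ with rational vertices and with $\nabla f(a)$ in its interior. Define
\[
S_a\doteq\{(x,t):\ \exists\,(x',t')\in S,\ t\ge t'+\inner q{x-x'}\text{ for all }q\in D\}.
\]
It is enough to impose the inequality at the vertices of $D$, so $S_a$ is a rational GP set. For $(x,t)\in S_a$ and $q\in D$ we have $\ell_{b(q)}(x,t)\ge\ell_{b(q)}(x',t')\ge0$. If $x$ is near $a$, the choice $q=\nabla f(x)$ gives $t\ge f(x)$.

We claim that $S_a$ contains the entire graph of $f$. Given $x\in U$, let $q_*$ maximize $f(b(q))+\inner q{x-b(q)}$ over $D$, and put $x'=b(q_*)$. The gradient of this function of $q$ is $x-b(q)$. Hence $\inner{q-q_*}{x-x'}\le0$ for all $q\in D$, and by convexity
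\[
f(x')+\inner q{x-x'}\le f(x')+\inner{q_*}{x-x'}\le f(x).
\]
This proves the claim. Cover $\mK$ by finitely many of the neighborhoods on which $(x,t)\in S_a$ implies $t\ge f(x)$. The intersection of the corresponding sets $S_a$ represents $f$ on $\mK$.
\end{proof}

Since a rationally representable function is log-algebraic, we obtain the following statement.

\begin{cor}[Exact universality]\label{cor:univ}
Let $\psi:\Rpp^n\to\Rpp$ be analytic, and suppose that $\log\psi(e^x)$ has positive definite Hessian on $\R^n$. Then $\psi$ is, on each compact subset of $\Rpp^n$, the optimal value of a geometric program with rational exponents if and only if $\psi$ is algebraic.
\end{cor}

\section{Relation with feedforward neural networks}\label{sec:net}
A function in $\lset$ is the input-output map of a network with one exponential hidden layer and a logarithmic output node \cite{CGP}. The models of Section~\ref{sec:gp} use several such networks as constraints, and many auxiliary inputs. For a large class of rational functions, we now show by a different argument that one network and one auxiliary input suffice, on all of $\R^n$.

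We work with forms in $z_0,\dots,z_n$, and write $\sigma\doteq z_0+\dots+z_n$ and $\Delta\doteq\{z\ge0:\sigma=1\}$. A form is \emph{full} if every monomial of its degree has a positive coefficient. The coefficient of $z^k$ in $F$ is denoted by $[z^k]F$. The following local limit lemma converts a comparison of values into a comparison of coefficients.

\begin{lem}\label{lem:llt}
Let $A$ be a full form of degree $D\ge1$. For $N$ in an infinite set of positive integers, let $\Phi_N$ be a form of degree $DN$. Suppose that $A/\sigma$ and $\Phi_N/\sigma^N$ are forms with nonnegative coefficients, and that $\Phi_N/A^N\to1$ uniformly on $\Delta$. Then
\[
\frac{[z^k]\Phi_N}{[z^k]A^N}\longrightarrow1
\]
uniformly over all the multi-indices $k$ with $k_0+\dots+k_n=DN$.
\end{lem}

\begin{proof}
It is enough to show that every sequence of pairs $(N,k)$ with $N\to\infty$ has a subsequence along which the ratio tends to $1$. We may assume that $k_0$ is the largest entry, and that each other $k_j$ either is constant or tends to infinity. If $k_j=0$, we set $z_j=0$, which preserves the two coefficients and the hypotheses. If only $z_0$ remains, the claim is the convergence at a vertex of $\Delta$. So assume that all $k_j\ge1$, and let $J$ and $J'$ index the constant and the divergent entries among $k_1,\dots,k_n$.

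The point $(k_1,\dots,k_n)/N$ is interior to the Newton polytope of $A(1,\cdot)$. Minimizing $\log A(1,e^x)-\sum_{j\ge1}k_jx_j/N$ thus gives a positive point $z$, depending on $N$, with $z_0=1$ and
\[
z_j\,\partial_jA(z)/A(z)=k_j/N,\qquad j=0,\dots,n,
\]
where the case $j=0$ follows from Euler's identity. Since $A$ and $\partial_jA$ are full, $k_j/N$ and $z_j/\sigma(z)$ agree up to bounded factors. Taking $j=0$ shows that $\sigma(z)$ is bounded. Consequently
\begin{equation}\label{eq:saddle}
c\,k_j/N\le z_j\le C\,k_j/N .
\end{equation}

For $\omega\in\C^n$ put $\zeta_0=1$ and $\zeta_j=e^{\omega_j/\sqrt{k_j}}$, and define the entire functions
\[
h_N(\omega)\doteq\zeta^{-k}\frac{A(z\zeta)^N}{A(z)^N},\qquad
\tilde h_N(\omega)\doteq\zeta^{-k}\frac{\Phi_N(z\zeta)}{A(z)^N}.
\]
By Cauchy's formula, the ratio of the two coefficients is
\begin{equation}\label{eq:ratio}
\int_{\Omega_N}\tilde h_N(i\xi)\,d\xi\ \Big/\int_{\Omega_N}h_N(i\xi)\,d\xi,
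\qquad\Omega_N\doteq\prod_{j=1}^n\big[-\pi\sqrt{k_j},\pi\sqrt{k_j}\big].
\end{equation}

We first find the limit of $h_N$. Let $X$ be the random multi-index that equals $\alpha$ with probability $([z^\alpha]A)z^\alpha/A(z)$. Its entries lie in $[0,D]$ and its mean is $k/N$. We have $h_N=(\mathbb E\,e^{V+V'})^N$, where $V$ and $V'$ are the sums of $\omega_j(X_j-k_j/N)/\sqrt{k_j}$ over $J$ and over $J'$. The following estimates are locally uniform in $\omega$.

The variable $V'$ is centered and tends to $0$ uniformly, and $\operatorname{Var}X_j\le Dk_j/N$. Along a subsequence, $N$ times the covariance matrix of $(X_j/\sqrt{k_j})_{j\in J'}$ converges to some $\Sigma$, and then $N\,\mathbb E(e^{V'}-1)\to\frac12\omega_{J'}^\top\Sigma\,\omega_{J'}$. By \eqref{eq:saddle}, the event $\sum_{j\in J}X_j\ge2$ has probability $O(N^{-2})$. Hence $X_J$ equals the $j$th coordinate vector with probability $k_j/N+O(N^{-2})$, which determines the limit of $N\,\mathbb E(e^V-1)$. Finally $\mathbb E|e^V-1|=O(1/N)$, so $N\,\mathbb E[(e^V-1)(e^{V'}-1)]\to0$. Adding the three terms shows that $h_N$ converges locally uniformly to
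\[
h(\omega)\doteq\exp\Big(\tfrac12\omega_{J'}^\top\Sigma\,\omega_{J'}+\sum_{j\in J}k_j\big(e^{\omega_j/\sqrt{k_j}}-1-\omega_j/\sqrt{k_j}\big)\Big).
\]

On $\R^n$, the hypothesis gives $\tilde h_N/h_N\to1$ uniformly. Nonnegativity of the coefficients gives $|\tilde h_N(\omega)|\le\tilde h_N(\operatorname{Re}\omega)$, so the functions $\tilde h_N$ are locally uniformly bounded. By Montel's theorem and the identity theorem, $\tilde h_N\to h$ on $\C^n$.

For $\omega=i\xi$ with $\xi\in\Omega_N$, we have by \eqref{eq:saddle}
\[
|\sigma(z\zeta)|^2\le\sigma(z)^2-2\sum_{j\ge1}z_j\big(1-\cos(\xi_j/\sqrt{k_j})\big)\le\sigma(z)^2e^{-c|\xi|^2/N}.
\]
Both $A^N$ and $\Phi_N$ are products of $\sigma^N$ and a form with nonnegative coefficients. Both integrands in \eqref{eq:ratio} are therefore bounded by $Ce^{-c|\xi|^2}$, and by dominated convergence the two integrals have the same finite limit. This limit is the product of a positive Gaussian integral over $\R^{J'}$ and of the numbers $2\pi\sqrt{k_j}\,e^{-k_j}k_j^{k_j}/k_j!$, $j\in J$. It is positive, so the ratio tends to $1$.
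\end{proof}

\begin{thm}[Exact representation with one additional input]\label{thm:net}
Let $\psi=P/Q$, where $P$ and $Q$ are polynomials in $n$ variables whose homogenizations are positive on $\Delta$. Suppose that $f(x)=\log\psi(e^x)$ satisfies, for some $\kappa>0$,
\begin{equation}\label{eq:unif}
\nabla^2f(x)\succeq\kappa\,\nabla^2\log\Big(1+\sum_{j=1}^ne^{x_j}\Big)\quad\text{for all }x\in\R^n .
\end{equation}
Then there are $T>0$ and a function $f_T\in\lset$ of $n+1$ variables, with rational slopes, such that
\[
f(x)=\min_{\tau\in\R}f_T(x,\tau)\quad\text{for all }x\in\R^n .
\]
\end{thm}

\begin{proof}
Multiply the homogenizations of $P$ and $Q$ by the same large power of $\sigma$. By (T7), we obtain forms $A$ and $B$ such that $A/\sigma$ and $B/\sigma$ are full, and $\psi=A/B$ when $z_0=1$.

We pass to Hermitian metrics by the substitution $z_j=|\zeta_j|^2$, which is also used in \cite{TT}. For a quotient $F$ of forms that are positive on $\Delta$, the expression
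\[
\Theta_F\doteq i\partial\bar\partial\log F(|\zeta_0|^2,\dots,|\zeta_n|^2)
\]
defines a smooth real $(1,1)$-form on $\C\mathrm P^n$. On the dense torus, with $\zeta_0=1$ and local coordinates $\log\zeta_j$, its matrix is the Hessian of $\log F(1,e^x)$ at $x_j=\log|\zeta_j|^2$. The form $\Theta_\sigma$ is the Fubini--Study form, which is positive. By \eqref{eq:unif} and density, $\Theta_{A/B}\ge\kappa\Theta_\sigma$, and by compactness $\Theta_B\le C\Theta_\sigma$. For a large integer $r$, the function
\[
F\doteq A^r/B^{r+1}
\]
thus has $\Theta_F=r\Theta_{A/B}-\Theta_B>0$. It defines a positively curved metric on $\mathcal O(d)$, where $d$ is its degree of homogeneity; in particular $d>0$.

The metric is invariant under rotations of the coordinates, so the monomials of degree $dj$ are orthogonal sections of $\mathcal O(dj)$. Applying (T8) to the normalized monomials gives full forms $\nu_j(z)$ of degree $dj$ such that $\nu_j/F^j\to1$ uniformly on $\Delta$. Put
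\[
N\doteq rj,\qquad\Phi_N\doteq B^{N+j}\nu_j .
\]
Then $\Phi_N/A^N=\nu_j/F^j\to1$, and Lemma~\ref{lem:llt} applies. Fix $\theta$ with $r/(r+1)<\theta<1$, and then fix $j$ so large that
\[
A^N-\theta\Phi_N\ \text{ is full},\qquad E\doteq(N+j)\theta\Phi_N-NA^N>0\ \text{ on }\Delta .
\]
For a sufficiently large integer $M>N$, both forms
\[
H_1\doteq A^N-\theta\Phi_N-\frac E{M-N},\qquad H_2\doteq\frac{B^{M-N}E}{M-N}
\]
are full. The first is a small perturbation of a full form, and the second is full by (T7), because $B/\sigma$ is full. Define the posynomial
\begin{equation}\label{eq:H}
H(z,w)\doteq\theta\,\nu_j(z)\,w^j+H_1(z)\,w^{-N}+H_2(z)\,w^{-M}.
\end{equation}
At $w=B(z)$ we find
\begin{align*}
B^NH&=\theta\Phi_N+H_1+\frac E{M-N}=A^N,\\
B^Nw\,\partial_wH&=j\theta\Phi_N-NH_1-\frac{ME}{M-N}=(N+j)\theta\Phi_N-NA^N-E=0 .
\end{align*}
Since $H$ is convex in $\log w$, it follows that $\min_{w>0}H(z,w)=(A/B)^N$. The theorem holds with $T=1/N$ and $f_T(x,\tau)=T\log H((1,e^x),e^\tau)$.
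\end{proof}

\begin{rem}
The function $f=\log A-\log B$ is a difference of two log-sum-exp functions, a model studied in \cite{CGP2} for nonconvex data. Under \eqref{eq:unif}, Theorem~\ref{thm:net} replaces the subtraction by a minimization. By \eqref{eq:H}, the weights from the additional input to the hidden layer take only three values.
\end{rem}

Let $\mathcal C_{n,D}$ be the set of polynomials in $n$ variables, of degree at most $D\ge1$, that are positive and log-log-convex on $\Rpp^n$. It is a convex cone, by Kingman's lemma \cite{Kin}. Its interior is nonempty, since it contains the polynomials with all coefficients positive.

\begin{cor}\label{cor:poly}
The conclusion of Theorem~\ref{thm:net} holds for $\psi=\psi_0+\varepsilon(1+z_1+\dots+z_n)^D$, for every $\psi_0\in\mathcal C_{n,D}$ and every $\varepsilon>0$. In particular, it holds throughout the interior of $\mathcal C_{n,D}$, and so for Lebesgue almost every element of this cone.
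\end{cor}

\begin{proof}
Let $\psi_1=\psi-\psi_0$. The homogenization of $\psi$ in degree $D$ is at least $\varepsilon$ on $\Delta$, and $\lambda\doteq\psi_1/\psi$ is bounded below by a positive constant. With derivatives taken in $x=\log z$, and with $v=\nabla\log\psi_1-\nabla\log\psi_0$,
\[
\nabla^2\log\psi=(1-\lambda)\nabla^2\log\psi_0+\lambda\nabla^2\log\psi_1+\lambda(1-\lambda)vv^\top\succeq\lambda\nabla^2\log\psi_1 .
\]
This gives \eqref{eq:unif}. Every interior point of $\mathcal C_{n,D}$ has the stated form, and the boundary of a convex set has measure zero.
\end{proof}

\section{Applications to two examples}\label{sec:ex}

\subsection{Equivalent stress in a plate}
In plane stress with positive principal stresses $z_1,z_2$, the square of the von Mises equivalent stress is $z_1^2-z_1z_2+z_2^2$. By homogeneity, it is enough to study $\psi(z)=z^2-z+1$, where $z=z_1/z_2$. The function $f(x)=\log\psi(e^x)$ is analytic on $\R$, and with $z=e^x$,
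\[
f'(x)=\frac{2z^2-z}{z^2-z+1},\qquad f''(x)=\frac{z(4z-z^2-1)}{(z^2-z+1)^2}.
\]
Thus $f''>0$ exactly for $2-\sqrt3<z<2+\sqrt3$.

For $1/2<z<2$, the slope $p=f'(x)$ lies in $(0,2)$. The function $f(x)-px$ then tends to $+\infty$ in both directions. It has only one critical point, since $(2-p)z^2+(p-1)z-p$ has exactly one positive root. The tangent is therefore a global minorant. For $z<1/2$ or $z>2$, the slope lies outside $[0,2]$ and $f(x)-px$ is unbounded below. By Theorems~\ref{thm:nec} and~\ref{thm:char},
\[
\mR(f)=\mS(f)=(-\log2,\log2).
\]
By Theorem~\ref{thm:compact}, the equivalent stress has an exact GP model on any compact range of ratios inside $(1/2,2)$. It has none on any open range that contains a ratio outside this interval. In particular,
\[
\{(z,w):\ 5/2\le z\le7/2,\ z^2-z+1\le w\le10\}
\]
is a compact, semialgebraic, log-convex subset of the plane that is not a projection of the feasible set of any geometric program. The analogue of the Helton--Nie conjecture therefore fails in dimension two, along an analytic boundary arc of positive curvature.

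\subsection{A polynomial that needs the additional input}
Let $\psi_0(z)=1+z^2-z^3+z^4+z^6$. Then $z^{-3}\psi_0=G(x)\doteq2\cosh3x+2\cosh x-1>0$, and
\[
GG''-(G')^2=8\cosh4x+32\cosh2x+40-18\cosh3x-2\cosh x>0,
\]
because $8\cosh4x+32\cosh2x\ge32\sqrt{\cosh4x\cosh2x}\ge32\cosh3x$. So $\psi_0\in\mathcal C_{1,6}$. By Corollary~\ref{cor:poly}, for $\psi=\psi_0+(1+z)^6/64$ the function $f(x)=\log\psi(e^x)$ is the minimum over $\tau$ of a network $f_T(x,\tau)$.

On the other hand, $f$ does not agree on any interval with a function of one variable in $\lset$, whatever the temperature and the real slopes. Otherwise $\psi(e^x)^{1/T}$ would coincide with a positive sum of exponentials $E(x)$. Continuation from $0$ to $i\pi$, along a path that avoids the zeros of $\psi(e^x)$, would give
\[
5^{1/T}=|\psi(-1)|^{1/T}=|E(i\pi)|\le E(0)=\psi(1)^{1/T}=4^{1/T},
\]
which is false. The number of additional inputs in Theorem~\ref{thm:net} is thus the smallest possible.

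\section{Conclusions}\label{sec:concl}
Log-log convexity decides whether a function can be approximated by posynomial models, but it does not decide whether an exact model exists, even for a quadratic polynomial. At the regular points of an algebraic function, exact representability is equivalent to the tangent inequality holding along the whole real analytic continuation of the graph. Algebraic functions with positive definite log-log Hessian on the entire orthant have exact models on all compact sets. Under the uniform condition \eqref{eq:unif}, rational functions with numerator and denominator positive up to infinity need only one log-sum-exp network with one additional input.

Three questions are not settled here. We have not determined whether $\mR(f)=\mS(f)$ at all the non-regular points of a log-algebraic function. For functions that are not log-algebraic, such as signomials with irrational exponents, we have only the necessary condition of Theorem~\ref{thm:nec}. Finally, the constructions give no bounds on the number of terms or on the temperature, and such bounds would be needed to compare exact models with fitted ones in practice.

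\end{document}
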